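# ERROR BOUND AND COMPLEXITY DICHOTOMY FOR PERTURBATION OF INTEGER LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Suppose that a function $f$, multiplied by $\epsilon>0$, is added to the cost of an integer linear program whose right-hand side may be inexact. We ask when the optimal solutions obey an error bound whose constant is independent of $\epsilon$ and of the linear cost. We answer this for every convex $f$ and for every polynomial $f$, convex or not. The bound holds for all integer constraint matrices if and only if it holds for box constraints, if and only if finite test sets exist, if and only if $f$ satisfies a superadditivity inequality governed by finitely many integer linear forms.

For a fixed polynomial with rational coefficients we obtain a dichotomy. If the bound holds, then $N$-fold integer programs with fixed block matrices and with $f$ added in each block are solvable in polynomial time. If it fails, then its constant grows as a power of the size of the box, and such programs are NP-hard under nonuniform reductions, even with totally unimodular constraints. For homogeneous polynomials, the dividing line is an arithmetic condition on the Hessian.

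## 1 Introduction

Which nonlinear terms can be added to the cost of an integer linear program without destroying its stability, and which can be added without destroying its tractability? We show that, for polynomial terms and block-structured programs, these two questions have the same answer unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Consider the perturbed integer program $(P^\epsilon)$:

$$\begin{array}{ll}\text{minimize} & F(x):=c^Tx+\epsilon f(x)\\ \text{subject to} & Ax\le b,\ \ x\in\mathbb Z^n,\end{array}$$

where $A\in\mathbb Z^{m\times n}$, $b\in\Re^m$, $c\in\Re^n$, $\epsilon>0$ and $f:\Re^n\mapsto\Re\cup\{\infty\}$. A point is *feasible* if it satisfies the constraints and $f$ is finite there. We write $S(b)$ for the set of optimal solutions, and $\bar S(b)$ for that set when integrality is dropped.

We say that $f$ has an *error bound* for $A$ if there is a $\kappa$ with the following property. For all $c,\epsilon,b$, all $x\in S(b)$, and all $b'$ admitting a feasible point, there is a $z\in S(b')$ with

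$$\|z-x\|\le\kappa\,(1+\|b-b'\|). \tag{1}$$

We say that $f$ has a *finite test set* for $A$ if there is a $\kappa$ such that, for all $c,\epsilon,b$, every nonoptimal feasible point has a better feasible point within distance $\kappa$.

Our starting point is the work of Tseng [Tse99] on linear programs, in which $\epsilon$ and the right-hand side vary together. Using the lemma of Hoffman [Hof52], he proved convergence for separable, possibly nonconvex $f$, and a local error bound for separable strictly convex $f$. Neither result ties the error in $b$ to the size of $\epsilon$. Hoffman's lemma has a converse, due to Walkup and Wets [WaW69], so one may ask what property of $f$ is really needed for stability of this kind. We pursue this question for integer variables.

Sufficient conditions are well known. For $f=0$, the bound (1) is due to Cook et al. [CGST86] and finite test sets are due to Graver [Gra75]. Proximity theorems for separable convex $f$ were given by Hochbaum and Shanthikumar [HoS90]; see [HKW14, Lig26] for later developments and [MMTT19] for integrally convex functions. Hemmecke [Hem03] obtained test sets for sums of convex functions of integer linear forms. The work closest to ours is that of Murota, Saito and Weismantel [MSW04], who obtained test sets from superadditivity on the cones of a rational subdivision of $\Re^n$ (also see [LOW08]).

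On the algorithmic side, $N$-fold integer programs consist of $N$ blocks of a fixed shape, joined by a fixed number of constraints. They are polynomially solvable for linear objectives [DHOW08], for separable convex objectives [HOW11], and for certain cones of polynomial objectives [LORW12]. To our knowledge, no converse to these results was known.

We prove the following.

- If $f$ is convex or polynomial, then error bounds, finite test sets and a form of superadditivity are equivalent, and it suffices to check box constraints (Proposition 1). For convex $f$, this shows that superadditivity on a rational subdivision, as in [MSW04], is necessary.
- If $f$ is a rational polynomial without these properties, then the best constant for boxes inside $[-R,R]^n$ grows at least as a power of $R$ (Proposition 2).
- A fixed rational polynomial keeps all $N$-fold programs polynomially solvable if and only if it has these properties. The "only if" part assumes $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Proposition 3).
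- For homogeneous polynomials, the properties can be read from the Hessian (Proposition 4). For example, the convex quartic $x_1^4+6x_1^2x_2^2+x_2^4$ is on the easy side, while the convex quartic $x_1^4+12x_1^2x_2^2+4x_2^4$ is on the hard side.

The sufficiency arguments adapt those of [CGST86, HoS90, MSW04, HOW11]. The main new work lies in the converse directions.

Throughout, $\|\cdot\|$ is the maximum norm, $\|\cdot\|_1$ is the 1-norm, and $Q_R:=[-R,R]^n$ for a positive integer $R$. The $j$th row of a matrix $U$ is $U_j$, and $\operatorname{box}(z,z')$ is the smallest box containing $z$ and $z'$. For $\theta\ge0$, a pair of vectors $(p,q)$ is *$(U,\theta)$-aligned* if

$$\operatorname{sign}(U_jp)\,U_jq\ge\theta\qquad\text{whenever } U_jp\neq0 .$$

For $\theta=0$, this says that $U_jp$ and $U_jq$ never have opposite signs. The superadditivity inequality is

$$f(x+p)+f(x+q)\le f(x)+f(x+p+q). \tag{2}$$

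If it holds for $f$, then it holds for $F$.

## 2 Short Ties Imply Superadditivity

In this section we identify an obstruction to (1) and derive (2) from its absence.

Two distinct points $z,z'\in\mathbb Z^n$ at which $f$ is finite form a *tie* if, for some $c$, they are the only minimizers of $c^Tx+f(x)$ over the integer points of $\operatorname{box}(z,z')$. The *length* of the tie is $\|z-z'\|$. Let $\rho(R)$ be the largest length of a tie in $Q_R$, with $\rho(R):=1$ if there is none.

Let $X$ be the set of integer points of $Q_R$ at which $f$ is finite, and assume $X\ne\emptyset$. Let $\bar f$ be the largest convex function that is at most $f$ on $X$. It is polyhedral, with domain $\operatorname{conv}X$. For an integer $\rho\ge\rho(R)$, put

$$H:=n!\,\rho^n,\qquad D:=n!\,\rho, \tag{3}$$

and let $U$ be the matrix whose rows are all the integer vectors of norm at most $H$. We study $\bar f$ through the edges of its cells. Edge directions play a similar role for linear test sets [StT97] and for the demand types of [BaK19].

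**Lemma 1** *For any $f$, the following hold.*

*(i) The function $\bar f$ satisfies (2) for all $x,p,q\in\Re^n$ such that $(p,q)$ is $(U,0)$-aligned.*

*(ii) Every point of $\operatorname{conv}X$ is within distance $D$ of some $z\in X$ with $\bar f(z)=f(z)$.*

**Proof.** Let $T(c)$ be the set of minimizers of $c^Tx+f(x)$ over $X$. The polytope $\operatorname{conv}T(c)$, which we call a cell, is the set of minimizers of $c^Tx+\bar f(x)$. The cells form a subdivision of $\operatorname{conv}X$, and faces of cells are cells. The set $T(c)$ consists of those points of $X$ in its cell at which $\bar f=f$.

If $z,z'\in T(c)$ and $\|z-z'\|>\rho$, then they do not form a tie, so $\operatorname{box}(z,z')$ contains a third point of $T(c)$. Induction on $\|z-z'\|_1$ gives:

$(*)$ Any $z,z'\in T(c)$ are joined by a chain of points of $T(c)\cap\operatorname{box}(z,z')$ whose steps have norm at most $\rho$.

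(i) By $(*)$, every one-dimensional cell is parallel to an integer vector of norm at most $\rho$. The subspace parallel to a cell is spanned by its edges. By Cramer's rule, the orthogonal complement of this subspace is therefore spanned by rows of $U$.

Let $V$ be the subspace parallel to $\operatorname{conv}X$ and let $k:=\dim V$. We may assume $k\ge1$. Call the cells of dimension $k-1$ walls. Each wall is parallel to $\{v\in V:U_jv=0\}$ for some $j$. Each facet of $\operatorname{conv}X$ contains a wall, and $V^\perp$ is spanned by rows of $U$. Hence $\operatorname{conv}X=\{x:Ux\le\beta\}$ for some $\beta$.

We may assume that $x$ and $x+p+q$ lie in $\operatorname{conv}X$. For $s,t\in[0,1]$, alignment places $U_j(x+sp+tq)$ between $U_jx$ and $U_j(x+p+q)$. So this whole parallelogram lies in $\operatorname{conv}X$, and $p,q\in V$. Since $\bar f$ is continuous on its domain, we may shrink the parallelogram slightly toward a relative interior point and assume that it lies in the relative interior.

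Let $\psi$ be the derivative of $\bar f$ in the direction $p$, defined inside the $k$-dimensional cells. For almost every $y$ in the affine hull of $X$ near $[x,x+p]$, the segment $[y,y+q]$ begins and ends inside such cells, and it changes cells only by crossing walls transversally at relative interior points. At a crossing, choose the sign of the corresponding row so that $U_jq>0$. Then $U_jp\ge0$. By continuity and convexity, the linear part of $\bar f$ on $V$ changes by a nonnegative multiple of $U_j$. Hence $\psi(y+q)\ge\psi(y)$.

Integrating over $y=x+sp$, $0\le s\le1$, and using Fubini's theorem gives (2) for $\bar f$ on almost every small translate of the parallelogram along $V$. Continuity gives it on the parallelogram itself.

(ii) We show by induction on $k$ that each point $x$ of a $k$-dimensional cell $\operatorname{conv}T(c)$ is within $k!\rho$ of $T(c)$. This is clear for $k=0$.

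Let $k\ge1$. Take an $n\times k$ matrix whose columns span the subspace parallel to the cell, and let $J$ index $k$ rows whose determinant is largest in absolute value. By Cramer's rule, every $v$ in this subspace satisfies

$$\|v\|\le\sum_{j\in J}|v_j|. \tag{4}$$

Fix $i\in J$. The points of the cell that agree with $x$ on $J\setminus\{i\}$ form a segment, possibly degenerate, whose endpoints lie in proper faces. By induction, these endpoints are within $E:=(k-1)!\rho$ of points $z,z'\in T(c)$.

Join $z$ to $z'$ by a chain as in $(*)$. Every point of the chain is within $E$ of $x$ in the coordinates $J\setminus\{i\}$. Also, $x_i$ is within $E$ of the interval between $z_i$ and $z_i'$, and the steps are at most $\rho\le E$. So some point of the chain is within $E$ of $x$ in coordinate $i$ as well. By (4), that point is within $kE$ of $x$. ∎

For convex $f$, part (i) will suffice. For polynomial $f$, we must pass from the points in part (ii) to all real points. The next lemma does this.

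**Lemma 2** *For all $n$ and $d$, there is a positive integer $L$ with the following property. Let $\Phi$ be a polynomial of degree at most $d$ on $\Re\times\Re^n$. Suppose that, whenever*

$$t,t'\in[0,1],\qquad \|w\|\le1,\qquad\|w'\|\le1,\qquad \|w'-w\|+2/L\le t'-t, \tag{5}$$

*there exist $v,v'$ within $1/L$ of $w,w'$, respectively, with $\Phi(t,v)\le\Phi(t',v')$. Then $\Phi(0,0)\le\Phi(1,0)$.*

**Proof.** Otherwise there is a counterexample $\Phi_L$ for every $L$. After subtracting a constant and scaling, we may assume that $\Phi_L(0,0)=0$ and that the largest absolute value of a coefficient is 1. A subsequence converges to a nonzero polynomial $\Psi$ with $\Psi(1,0)\le0=\Psi(0,0)$.

Suppose that $t,t'\in[0,1]$, $\|w\|,\|w'\|\le1$ and $\|w'-w\|<t'-t$. Then (5) holds for large $L$, so $\Psi(t,w)\le\Psi(t',w')$. On the nonempty open set $\|w\|<\min\{t,1-t\}$, this gives

$$0=\Psi(0,0)\le\Psi(t,w)\le\Psi(1,0)\le0.$$

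Hence $\Psi=0$, a contradiction. ∎

**Lemma 3** *Let $f$ be a polynomial of degree at most $d$. Take $H,D,U$ as above, take $L$ from Lemma 2, and put $\theta:=nHLD$. Then (2) holds for all $x,q\in\Re^n$ and $p\in\mathbb Z^n$ such that $(p,q)$ is $(U,\theta)$-aligned and*

$$\|x\|+\|p\|+\|q\|+(L+1)D\le R. \tag{6}$$

**Proof.** Let $\phi(y):=f(y+p)-f(y)$ and $\Phi(t,w):=\phi(x+tq+LDw)$. Inequality (2) says that $\Phi(0,0)\le\Phi(1,0)$, so we verify the hypothesis of Lemma 2.

Let $t,t',w,w'$ satisfy (5). Here $\operatorname{conv}X=Q_R$. By (6) and Lemma 1(ii), there are $a,a'\in X$ at which $\bar f=f$ and such that

$$a-p=x+tq+LDv,\qquad a'=x+t'q+LDv',$$

with $\|v-w\|\le1/L$ and $\|v'-w'\|\le1/L$. Put

$$q':=a'-(a-p)=(t'-t)q+LD(v'-v).$$

Since $\|v'-v\|\le t'-t$, every $j$ with $U_jp\ne0$ satisfies

$$\operatorname{sign}(U_jp)\,U_jq'\ge(t'-t)(\theta-nHLD)=0.$$

Thus $(p,q')$ is $(U,0)$-aligned. By (6), the integer points $a-p$ and $a'+p$ lie in $Q_R$. Lemma 1(i), applied at $a-p$, now yields

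$$f(a)+f(a')=\bar f(a)+\bar f(a')\le\bar f(a-p)+\bar f(a'+p)\le f(a-p)+f(a'+p).$$

This says that $\phi(a-p)\le\phi(a')$, that is, $\Phi(t,v)\le\Phi(t',v')$. ∎

## 3 Characterization of the Error Bound

We now combine these lemmas with a standard decomposition (cf. [CGST86]).

Let $M$ be an integer matrix with $n$ columns that contains the rows of the identity matrix $I$ and has entries of absolute value at most $h$. Put $\Gamma:=n!\,h^n$. For $y\in\Re^n$, let $K(y)$ be the cone of all $v$ such that each $M_jv$ either is zero or has the sign of $M_jy$. This cone is pointed and contains $y$. By Carathéodory's theorem and Cramer's rule,

$$y=\lambda_1g_1+\cdots+\lambda_kg_k,\qquad k\le n,\quad\lambda_\nu\ge0, \tag{7}$$

where the $g_\nu$ are integer vectors of norm at most $\Gamma$ that generate extreme rays of $K(y)$.

**Lemma 4** *If $\theta\ge0$ and $\|y\|>n\Gamma(1+\theta)$, then $y=p+q$ for nonzero vectors $p,q$ such that $p\in\mathbb Z^n$, $\|p\|\le\Gamma$, and $(p,q)$ is $(M,\theta)$-aligned. In particular, $\|y\|_1=\|p\|_1+\|q\|_1$.*

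**Proof.** Some $\lambda_\nu$ in (7) exceeds $1+\theta$. Take $p:=g_\nu$ and $q:=y-p$. If $M_jp\neq0$, then $\operatorname{sign}(M_jp)M_jq\ge(\lambda_\nu-1)|M_jp|>\theta$. The remaining claims follow from the rows of $I$. ∎

**Proposition 1** *Assume that $f$ is either a convex function from $\Re^n$ to $\Re\cup\{\infty\}$ or a polynomial. Then the following are equivalent.*

*(a) $f$ has an error bound for every integer matrix $A$.*

*(b) $f$ has a finite test set for every integer matrix $A$.*

*(c) $f$ has an error bound or a finite test set for the matrix of box constraints, whose rows are those of $I$ and $-I$.*

*(d) $\sup_R\rho(R)<\infty$.*

*(e) There exist an integer matrix $U$ and $\theta\ge0$ such that (2) holds for all $x,p,q\in\mathbb Z^n$ for which $(p,q)$ is $(U,\theta)$-aligned.*

*Suppose these conditions hold. If $f$ is convex, then one can take $\theta=0$. If $f$ is a polynomial, then $U$ and $\theta$ can be chosen so that (e) holds for real $x$ and $q$, and $\kappa$ can be chosen so that (1) also holds for $x\in\bar S(b)$.*

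**Proof.** (e)⇒(a). Let $M$ consist of the rows of $U$, $A$ and $I$, and put $\theta':=\theta+\|b-b'\|$. Let $x\in S(b)$, and let $z$ be feasible for $b'$ with $\|x-z\|>n\Gamma(1+\theta')$. Write $x-z=p+q$ as in Lemma 4, with $\theta'$ in place of $\theta$.

We claim that $A(z+p)\le b'$ and $A(z+q)\le b$. If $A_jp>0$, then

$$A_j(z+p)=A_jx-A_jq\le b_j-\theta'\le b_j',\qquad A_j(z+q)=A_j(x-p)\le b_j.$$

If $A_jp<0$, then $A_j(z+p)\le b'_j$ and $A_j(z+q)\le b_j'-\theta'\le b_j$. If $A_jp=0$, both inequalities are immediate.

By (2), we have $F(z+p)+F(z+q)\le F(z)+F(x)<\infty$. Optimality of $x$ gives $F(z+q)\ge F(x)$, so $F(z+p)\le F(z)$. Moreover, $z+p$ is closer to $x$ than $z$ is, by at least 1 in the 1-norm.

Repeating this step, we can replace any point feasible for $b'$ by one that is no worse and is within $n\Gamma(1+\theta')$ of $x$. There are finitely many such points, so one of them is optimal. This proves (1) with $\kappa=n\Gamma(1+\theta)$. If (e) holds for real $q$, the same argument applies to $x\in\bar S(b)$.

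(e)⇒(b). Let $z$ be feasible but not optimal, and let $z'$ be a better feasible point nearest to $z$ in the 1-norm. Suppose that $\|z'-z\|>n\Gamma(1+\theta)$, and write $z'-z=p+q$ as in Lemma 4, with the same $M$. Both $z+p$ and $z+q$ satisfy the constraints, and both are nearer to $z$ than $z'$ is. By (2), $F(z+p)+F(z+q)<2F(z)$. So one of them is better than $z$, a contradiction.

Each of (a) and (b) implies (c).

(c)⇒(d). Let $z,z'$ be a tie, labeled so that $z_j<z_j'$ for some $j$. Take its box, its vector $c$, and $\epsilon=1$. Raising the lower bound on $x_j$ by 1 changes the solution set from $\{z,z'\}$ to $\{z'\}$. An error bound therefore gives $\|z-z'\|\le2\kappa$. If instead we replace $c$ by $c-\eta(z'-z)$ with $\eta>0$ small, then $z'$ is the only feasible point better than $z$. A finite test set therefore gives $\|z-z'\|\le\kappa$.

(d)⇒(e). Take $\rho:=\sup_R\rho(R)$ in (3), so that $U$ does not depend on $R$. If $f$ is a polynomial, apply Lemma 3 with $R$ large. This gives (e) for real $x$ and $q$.

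If $f$ is convex, then $f\le\bar f$. Given integer $x,p,q$ with $(p,q)$ being $(U,0)$-aligned, we may assume that the right-hand side of (2) is finite. Choose $R$ so that $x,\ x+p+q\in X$. Lemma 1(i) gives

$$f(x+p)+f(x+q)\le\bar f(x+p)+\bar f(x+q)\le\bar f(x)+\bar f(x+p+q)\le f(x)+f(x+p+q).\qquad∎$$

Condition (e) is preserved under addition, as one sees by stacking the matrices $U$ and taking the larger $\theta$. Hence, among convex functions or among polynomials, conditions (a)–(d) are preserved under addition too. This is not apparent from their definitions.

A nonconvex polynomial can satisfy the conditions. For $f(x)=x^4-10x^2$, the integral of $f''$ over any interval of length at least 5 is positive, so (e) holds with $U=1$ and $\theta=5$.

The last assertion of Proposition 1 concerns the situation that motivated [Tse99]. For a polynomial satisfying the conditions, suppose that the continuous perturbed problem is solved with an inexact right-hand side $b^\epsilon$. The result is then within $\kappa(1+\|b^\epsilon-b\|)$ of an optimal integer solution for $b$, provided that the integer problem is feasible. No relation between $\epsilon$ and $b^\epsilon-b$ is needed.

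We next show that, for rational polynomials, the error bound cannot fail slowly. We use the following fact from real algebraic geometry [BaR10]. For a fixed degree and a fixed number of variables, there is a constant $C_0$ with this property: every consistent system of $s$ weak or strict polynomial inequalities, with integer coefficients bounded in absolute value by $h\geq1$, has a real solution of norm at most $(2sh)^{C_0}$.

**Proposition 2** *Let $f$ be a polynomial with rational coefficients. Then either $\sup_R\rho(R)<\infty$, or there is a $\delta>0$ such that $\rho(R)>R^\delta/2$ for every $R$.*

**Proof.** Positive scaling does not change the ties, so we may assume that $f$ has integer coefficients. Fix $R$, put $\rho:=\rho(R)$, and take $H,D,U,\theta$ as in Lemma 3. Let $\Gamma:=n!H^n$. For each integer $p$ with $\|p\|\le\Gamma$, let

$$Y_p:=\{(x,q)\in\Re^{2n}:\ (p,q)\text{ is $(U,\theta)$-aligned and (2) fails}\}.$$

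This set is defined by at most $(2H+1)^n+1$ inequalities of bounded degree. Their coefficients are integers bounded by a fixed power of $2\rho$. By the fact above, there is a $C>0$, depending only on $f$, such that each nonempty $Y_p$ contains a point with

$$\|x\|+\|p\|+\|q\|+(L+1)D\le(2\rho)^C.$$

Suppose that $(2\rho(R))^C\le R$ for some $R$. Then Lemma 3 shows that all the corresponding sets $Y_p$ are empty.

We claim that no tie $z,z'$, anywhere in $\mathbb Z^n$, is then longer than $n\Gamma(1+\theta)$. Otherwise, write $z'-z=p+q$ as in Lemma 4, with $M=U$. The points $z+p$ and $z+q$ are integer points of $\operatorname{box}(z,z')$ different from $z$ and $z'$. Both are therefore strictly worse for the cost that defines the tie. Hence $(z,q)\in Y_p$, a contradiction.

So if $\rho(\cdot)$ is unbounded, then $(2\rho(R))^C>R$ for every $R$. Take $\delta:=1/C$. ∎

In the second case, the proof of (c)⇒(d) shows that any error bound or test set valid for the boxes in $Q_R$ has $\kappa>R^\delta/4$. The passage to real points in Lemma 3 is what makes this argument work, since polynomial inequalities admit no comparable bound on their smallest integer solution.

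## 4 Complexity of Perturbed Block Programs

In this section we show that the same alternative governs computational complexity.

Fix integer matrices $A$ and $B$ with $t\ge n$ columns, where $A$ has $m$ rows. Regard $f$ as a function on $\Re^t$ that depends on the first $n$ coordinates. The perturbed $N$-fold program is

$$\begin{array}{ll}\text{minimize}&\displaystyle F(x):=\sum_{i=1}^N\left((c^i)^Tx^i+\epsilon f(x^i)\right)\\[2mm] \text{subject to}&\displaystyle\sum_{i=1}^NAx^i\le b^0,\\[2mm] & Bx^i\le b^i,\quad l^i\le x^i\le u^i,\quad x^i\in\mathbb Z^t\qquad(i=1,\dots,N).\end{array} \tag{8}$$

The input consists of the rational data $\epsilon>0$, $c^i,b^i,l^i,u^i$, all finite and written in binary. The number of blocks $N$ varies, while $f$, $A$ and $B$ are fixed.

A *nonuniform reduction* is a polynomial-time reduction that may use an advice string of polynomial length depending only on the input length. A polynomial algorithm for a problem that is NP-hard under such reductions would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$, and hence the collapse of the polynomial hierarchy [KaL80].

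**Proposition 3** *Let $f$ be a polynomial with rational coefficients.*

*(i) If $f$ satisfies the conditions of Proposition 1, then (8) is solvable in polynomial time for every fixed $A$ and $B$.*

*(ii) Otherwise, there are fixed $A$ and $B$, with $t=n+1$, for which (8) is NP-hard under nonuniform reductions. The blocks are then joined by a single equation, and the whole constraint matrix is totally unimodular.*

**Proof.** (i) Linear $N$-fold integer programs with fixed block matrices are polynomially solvable [DHOW08]. After shifting the variables and adding slacks, we can therefore find a feasible point of (8) or conclude that there is none.

Take $U$ and $\theta$ from (e), with $\theta$ an integer, and pad $U$ with zero columns. Let $M$ consist of the linking rows $[A\ \cdots\ A]$ and, for each block, copies of $B$, $U$ and $I$ acting on that block. Summing over the blocks shows that $F$ satisfies (2) at integer points for all $(M,\theta)$-aligned integer pairs.

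We first claim that a generator $g$ of an extreme ray of a cone $K(y)$ has at most $m+1$ nonzero blocks. Otherwise, choose scalars $\alpha_i$, not all zero and supported on $m+1$ of the nonzero blocks, with $\sum_i\alpha_iAg^i=0$. The vector $g':=(\alpha_ig^i)_i$ is nonzero and is not parallel to $g$. Yet $g\pm\eta g'\in K(y)$ for small $\eta>0$, a contradiction.

Applying Cramer's rule on the nonzero blocks, we can take $g$ to be integer with $\|g\|\le\gamma$, where $\gamma$ does not depend on $N$. Let $G$ be the set of all integer vectors of norm at most $\gamma$ with at most $m+1$ nonzero blocks. Then $|G|=O(N^{m+1})$.

From a feasible point $x$, we move to the best feasible point among

$$x+\mu g\quad(g\in G,\ \mu\in\mathbb Z),\qquad\quad x+r\quad\left(r\in\mathbb Z^{Nt},\ \|r\|\le Nt\gamma(1+\theta)\right). \tag{9}$$

This takes polynomial time. For each $g\neq0$, we minimize a univariate polynomial of fixed degree over the integers of an interval, which can be done by locating the real roots of its derivative. The best $r$ is found by dynamic programming over the blocks, with the partial sum $\sum_{j\le i}Ar^j$ as the state. Each stage has $O(N^{2m})$ states and $O(N^t)$ choices of $r^i$.

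Let $x^*$ be optimal, and decompose $x^*-x=\sum_\nu\lambda_\nu g_\nu$ as in (7), with at most $Nt$ terms and with $g_\nu\in G$. Put

$$\mu_\nu:=\max\{0,\lfloor\lambda_\nu-\theta\rfloor\},\qquad r:=\sum_\nu(\lambda_\nu-\mu_\nu)g_\nu.$$

Then $r$ is integer and $\|r\|\le Nt\gamma(1+\theta)$. Since all $g_\nu$ lie in $K(x^*-x)$, the points $x+r$ and $x+\mu_\nu g_\nu$ are feasible.

If $\mu_\nu>0$, then $\lambda_\nu-\mu_\nu\ge\theta$, so the pair $\left(\mu_\nu g_\nu,\ r+\sum_{\sigma>\nu}\mu_\sigma g_\sigma\right)$ is $(M,\theta)$-aligned. Applying (2) to these pairs in turn gives

$$F(x^*)-F(x)\ \ge\ \left(F(x+r)-F(x)\right)+\sum_\nu\left(F(x+\mu_\nu g_\nu)-F(x)\right).$$

Thus the step (9) multiplies the gap $F(x)-F(x^*)$ by at most $1-1/(Nt+1)$. After clearing denominators, the gap is a nonnegative integer of polynomial bit length. It therefore vanishes after polynomially many steps.

(ii) We reduce from the NP-complete problem Subset Sum [GaJ79]: given positive integers $a_1,\dots,a_N$ and $a_0$, decide whether some subset of $a_1,\dots,a_N$ sums to $a_0$. Let $\ell$ be the input length, so that $a_i\le2^\ell$.

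By Proposition 2, there is a tie $z,z'$ of length at least $2^\ell$ in a cube $Q_R$ with $\log R=O(\ell)$. Label it so that $z_j'-z_j\ge2^\ell$ for some $j$.

The vectors $c$ that define this tie are the solutions of one linear equation and finitely many strict linear inequalities in $n$ unknowns. The coefficients are rational numbers of bit length $O(\ell)$. Maximizing a common slack, capped at 1, and applying Cramer's rule gives such a $c$ of bit length $O(\ell)$. The advice is $(z,z',j,c)$, which depends only on $\ell$.

Give block $i$ the variables $(y^i,w_i)\in\mathbb Z^n\times\mathbb Z$, the cost $c^Ty^i+f(y^i)$, and the constraints

$$y^i\in\operatorname{box}(z,z'),\qquad 0\le w_i\le a_i,\qquad a_i-z_j'\le w_i-y^i_j\le-z_j.$$

Join the blocks by the equation $\sum_iw_i=a_0$.

If $y^i=z$, the block constraints hold exactly when $w_i=0$. If $y^i=z'$, they hold exactly when $w_i=a_i$. Every other choice of $y^i$ costs strictly more. Hence there is a feasible point of cost at most $N(c^Tz+f(z))$ if and only if the Subset Sum instance has a solution.

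To make $B$ independent of $j$, include the rows $\pm(w_i-y^i_k)$ for all $k$, with redundant right-hand sides when $k\ne j$. For total unimodularity, discard the bounds and one row from each opposite pair. Each column $y^i_k$ then has a single nonzero entry, equal to $\pm1$, and may be discarded too. What remains consists of unit rows and one row of ones, which is totally unimodular. ∎

The augmentation scheme in part (i) follows [HOW11], and dynamic programming over the blocks was used in [HOR13]. Here the second family of steps in (9) absorbs the nonconvexity that $\theta>0$ permits.

## 5 Homogeneous Perturbations

For homogeneous polynomials, the dividing line takes an explicit form.

**Proposition 4** *Let $f$ be a nonzero homogeneous polynomial of degree $d\ge2$. The conditions of Proposition 1 hold if and only if there are finitely many integer vectors $v_1,\dots,v_k$ such that*

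$$\nabla^2f(x)\in\operatorname{cone}\{v_1v_1^T,\dots,v_kv_k^T\}\qquad\text{for all }x\in\Re^n. \tag{10}$$

*If $n=2$, this holds if and only if $f$ is convex and every Hessian $\nabla^2f(x)$ of rank one has a nonzero rational null vector.*

**Proof.** Assume (10), and let $U$ have the rows $v_j^T$. If $(p,q)$ is $(U,0)$-aligned, then $p^T\nabla^2f(y)q\ge0$ for all $y$. Integrating over $y=x+sp+tq$, $s,t\in[0,1]$, gives (2).

Conversely, assume (e) for real $x$ and $q$. We may assume that $U$ contains the rows of $I$. Let $(p,q)$ be $(U,0)$-aligned with $p$ rational, and let $\eta>0$. For a large integer $\sigma$ with $\sigma p\in\mathbb Z^n$, the pair $(\sigma p,\sigma(q+\eta p))$ is $(U,\theta)$-aligned. Apply (2) to this pair at $\sigma x$, divide by $\sigma^d$, and let $\eta\to0$. This gives (2) for $x,p,q$. Scaling $p$ and $q$ to zero through rational factors then gives $p^T\nabla^2f(x)q\ge0$.

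Take $M=U$ in the definition of $K(y)$. Let $\mathcal K$ be the set of symmetric matrices $W$ such that $g^TWg'\ge0$ whenever $g$ and $g'$ generate extreme rays of a common cone $K(y)$. This is a rational polyhedral cone that contains every Hessian of $f$. By (7), its members are positive semidefinite.

Thus $\mathcal K$ is generated by finitely many rational positive semidefinite matrices. By completing squares, each generator is a nonnegative combination of matrices $vv^T$ with $v$ integer. This proves (10).

Now let $n=2$. The stated condition is necessary, because the matrices in (10) are positive semidefinite and have rational null spaces.

For sufficiency, note that convexity gives $f\ge0$. If $f$ vanishes at a nonzero point, then it vanishes on a line and, by convexity, is constant in that direction. In this case $f$ is a positive multiple of $(v^Tx)^d$. The hypothesis lets us take $v$ integer, and (10) follows.

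Otherwise $f$ is positive away from the origin. By homogeneity and compactness, it suffices to prove (10) near each $\hat x\ne0$. If $\nabla^2f(\hat x)$ is positive definite, it is interior to a simplex of rational positive definite matrices, and we are done.

If not, it has rank one, because $\hat x^T\nabla^2f(\hat x)\hat x=d(d-1)f(\hat x)>0$. Let $u$ be a nonzero integer null vector; it is independent of $\hat x$. Put $h(s,t):=f(su+t\hat x)$. Then $h_{ss}=h_{st}=0$ at $(0,1)$, and Euler's identity

$$sh_{ss}+th_{st}=(d-1)h_s$$

gives $h_s(0,1)=0$. Since $h_s(\cdot,1)$ is a polynomial, it follows that $h_s(s,1)=O(h_{ss}(s,1))$ as $s\to0$. The identity then gives $h_{st}(s,1)=O(h_{ss}(s,1))$. By homogeneity,

$$\|\nabla^2f(x)u\|=O\left(u^T\nabla^2f(x)u\right)\qquad\text{as }x\to\hat x.$$

Extend $u$ to a rational basis, and write the quadratic form of $\nabla^2f(x)$ in this basis as $\alpha\xi^2+2\beta\xi\zeta+\gamma\zeta^2$. Near $\hat x$, we have $|\beta|\le C\alpha$ for some positive integer $C$. As $x\to\hat x$, $\alpha$ tends to zero and $\gamma$ has a positive limit. The form equals

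$$\tfrac12(\alpha+\beta/C)(\xi+C\zeta)^2+\tfrac12(\alpha-\beta/C)(\xi-C\zeta)^2+(\gamma-C^2\alpha)\zeta^2.$$

Near $\hat x$, this is a nonnegative combination of the squares of three fixed rational linear forms. ∎

As an example, consider

$$f_\tau(x):=x_1^4+\tau x_1^2x_2^2+4x_2^4,$$

with $\tau$ rational. Its Hessian has diagonal entries $12x_1^2+2\tau x_2^2$ and $2\tau x_1^2+48x_2^2$, and

$$\det\nabla^2f_\tau(x)=24\tau(x_1^2-2x_2^2)^2+12(12-\tau)(\tau+4)x_1^2x_2^2.$$

Hence $f_\tau$ is convex exactly when $0\le\tau\le12$. For $\tau=0$ it is separable, and for $0<\tau<12$ its Hessian is positive definite away from the origin. So for $0\le\tau<12$, the error bound holds and (8) is polynomially solvable.

For $\tau=12$, the Hessian at $(\sqrt2,1)$ has rank one, with null vector $(\sqrt2,-1)$. The error bound therefore fails, and (8) is NP-hard under nonuniform reductions. Yet $f_{12}$ is convex, and the substitution $x_2\mapsto x_2/\sqrt2$ turns it into

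$$x_1^4+6x_1^2x_2^2+x_2^4=\tfrac12(x_1+x_2)^4+\tfrac12(x_1-x_2)^4,$$

which satisfies (10). Thus no condition that is invariant under real changes of variables, such as convexity, can describe the dividing line.

Two questions remain open. We do not know whether the long ties of Proposition 2 can always be computed in time polynomial in $\log R$, which would make the reduction in Proposition 3(ii) uniform. We also do not know whether the conditions of Proposition 1 are decidable for a general rational polynomial.
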